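# THE OPTIMAL MEASURE SELECTED BY A STOCHASTIC QUASIGRADIENT METHOD UNDER CONSTRAINTS ON PROBABILITY DENSITIES

Claude

*Autonomous unpublished manuscript*

## PREFACE

A linear problem over the probability measures lying between two measures $H^-$ and $H^+$ may have many solutions. This paper asks which of them is produced by the two-stepsize quasigradient method of Ermoliev and Gaivoronski, when observations are drawn from the normalized measure $H^+-H^-$.

Suppose that primal and dual solutions exist, that the stepsizes decrease regularly, and that a non-lattice condition holds (in the simplest case, that the sampling fraction is irrational). Then the averaged trial measures converge almost surely to one solution, which is identified. It depends on the objective and the moment constraints only through the solution set, and in general no fixed regularizing functional singles it out. For sampling fraction 1/2 the averages can oscillate forever. The analysis also proves a conjecture of Wei, Li, Chen and Wu on recursive quantile estimation.

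## 1. INTRODUCTION

We study how a stochastic quasigradient method chooses among optimal measures. Let $Y$ be a Borel set in Euclidean space, and let $H^-\le H^+$ be finite positive measures with $H^-(Y)<1<H^+(Y)$. Let $q^0$ and $q=(q^1,\dots,q^m)$ be bounded Borel functions. The problem, taken from Ermoliev and Gaivoronski [1], is

$$\max_H\int q^0\,dH \tag{1}$$

$$\int q^i\,dH=0\quad(i\le m_1),\qquad \int q^i\,dH\le 0\quad(i>m_1) \tag{2}$$

$$H^-\le H\le H^+,\qquad H(Y)=1. \tag{3}$$

Write $H^+-H^-=L\mu$, where $\mu$ is a probability measure, and $dH=dH^-+Lh\,d\mu$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Put $\bar\alpha=(1-H^-(Y))/L$, $\bar b=-L^{-1}\int q\,dH^-$ and

$$G=\Big\{h:\ 0\le h\le1,\ \int h\,d\mu=\bar\alpha\Big\},\qquad v(h)=\int qh\,d\mu-\bar b. \tag{4}$$

We must then maximize $\langle q^0,h\rangle$ over $G$ subject to $v_i(h)=0$ for $i\le m_1$ and $v_i(h)\le0$ for $i>m_1$. Let $G^*$ be the solution set. The dual problem is to minimize

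$$\varphi(u)=u\cdot\bar b+\max_{h\in G}\langle r(u),h\rangle,\qquad r(u)=q^0-u\cdot q, \tag{5}$$

over $U=\{u:u_i\ge0\text{ for }i>m_1\}$.

Choose Borel functions $\alpha:Y\to(0,1)$ and $b:Y\to\mathbb R^m$, with $b$ bounded, whose $\mu$-means are $\bar\alpha$ and $\bar b$. Constants will do. Let $y^1,y^2,\dots$ be independent with law $\mu$, and let $\Pi$ be the projection on $U$. Starting from any $c^1\in\mathbb R$ and $u^1\in U$, the method is

$$h^s=\mathbf 1\{r(u^s)>c^s\},\qquad a_s=h^s(y^s),\qquad c^{s+1}=c^s+\rho_s\big(a_s-\alpha(y^s)\big) \tag{6}$$

$$u^{s+1}=\Pi\big(u^s+\delta_s(a_sq(y^s)-b(y^s))\big). \tag{7}$$

The stepsizes are positive numbers. With $\varepsilon_s=\delta_s/\rho_s$, we require that

$$\rho_s,\ \varepsilon_s\text{ are nonincreasing},\quad s\delta_s\text{ is nondecreasing},\quad\varepsilon_s\to0,\quad\sum\rho_s^2<\infty. \tag{8}$$

This allows $\rho_s=s^{-\beta}$ and $\delta_s=s^{-\gamma}$ with $1/2<\beta<\gamma\le1$.

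Suppose that $\mu$ is uniform and $dH^-=f\,d\mu$ with $f<1<f+L$. Then the choice $\alpha=(1-f)/L$, $b=-fq/L$ gives method (28)–(29) of [1], up to a constant factor in the stepsizes and with the multiplier step oriented so as to decrease $\varphi$. For a band of variable width, [1] samples uniformly whereas we sample from $\mu$.

Each trial measure $dH^-+Lh^s\,d\mu$ coincides at every point with one of the two bounds. If the tie set $\{r(u^*)=c^*\}$ at a dual solution has positive measure, the optimal multiplier $u^*$ and threshold $c^*$ do not say what to do on it. This difficulty is noticed in [1] and removed by a uniqueness condition. Yet the method goes on making decisions on the tie set, and our purpose is to find what they add up to.

The question has a direct meaning in finite population sampling [2]. There $H^-=0$, $\mu$ is the distribution of the covariates and $\bar\alpha$ is the sampling fraction. Rule (6) accepts or rejects units as they arrive. Ties arise when the covariates are categorical, or when only a balanced sample is wanted ($q^0=0$). We are asking for the long-run inclusion probability of a unit with covariates $y$.

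Averages of primal responses in dual subgradient methods are known to approach the solution set [3–6], but those theorems do not identify a limit within it. Pronzato and Wang [7] analyze a closely related two-stepsize sampling rule under a density assumption which excludes ties. Limits have been identified for penalty methods, where the penalty makes the choice [8]. Method (6)–(7) contains no penalty.

Let $k$ be the least positive integer such that $k\alpha(y)$ is an integer almost everywhere, and put $k=\infty$ if there is none. For constant $\alpha$, the condition $k=\infty$ means that $\alpha$ is irrational. We obtain three results.

- If $k=\infty$, (8) holds and primal and dual solutions exist, then $n^{-1}\sum_{s\le n}h^s$ converges almost surely to a point which we call the *center* of $G^*$ (Theorem 1). Neither uniqueness of multipliers nor strict complementarity is needed.
- Already on four points, the center cannot be defined by minimizing a fixed functional over $G^*$ (Theorem 2).
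- For $k=2$ the averages may diverge almost surely (Theorem 3).

The main tool is an exact identity: the threshold recursion is a rounding of its implicit, or proximal, version (see [9] for such methods). This identity also proves Conjecture 1 of Wei, Li, Chen and Wu [10]. We combine it with averaging by occupation measures, a standard technique [11]. Stationary limits of iterates rescaled by the stepsize are used for a different purpose in [12].

## 2. THE THRESHOLD PROCESS

We first freeze $u$ and $\rho$. With $T=r(u)/\rho$ and $X=c/\rho$, recursion (6) becomes

$$X_{n+1}=X_n+\mathbf 1\{T(y_n)>X_n\}-\alpha(y_n), \tag{9}$$

where the $y_n$ are independent with law $\mu$ and independent of the initial state. Its implicit version is

$$Z_{n+1}=Z_n+\sigma(T(y_n)-Z_n)-\alpha(y_n),\qquad\sigma(t)=\min\{1,\max\{0,t\}\}. \tag{10}$$

We allow any measurable $T:Y\to[-\infty,\infty]$ and write $Y_T=\{|T|<\infty\}$. Suppose that

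$$\mu(T=\infty)\le\bar\alpha\le\mu(T>-\infty).$$

We call $T$ *regular* if both inequalities are strict, and *singular* otherwise. Real-valued functions are regular.

**Lemma 1.** *Suppose that $T$ is regular. Then*

(i) *Chain (10) has a unique invariant law $\pi_T$. If two copies use the same $y_n$ and $Z_0'$ has law $\pi_T$, then $Z_n-Z_n'\to0$ almost surely.*

(ii) *$0<\int\sigma(T(y)-z)\,d\pi_T(z)<1$ for almost all $y\in Y_T$.*

(iii) *If $T_j\to T$ almost everywhere and $\alpha_j\to\alpha$ uniformly, the corresponding invariant laws converge weakly to $\pi_T$.*

**Proof.** The mean increment at $z$ is nonincreasing in $z$. By regularity there are $N,\gamma>0$ such that it is less than $-\gamma$ at $N$ and greater than $\gamma$ at $-N$. Hence

$$E(Z_{n+1}^2-Z_n^2\mid Z_n)\le C-2\gamma|Z_n|,\qquad C=C(N,\gamma).$$

The chain is Feller, so a limit of the Cesàro means of its laws from $Z_0=0$ is an invariant law with $E|Z|\le C/(2\gamma)$.

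Every invariant law $\pi$ satisfies

$$\pi(-\infty,T(y))>0,\qquad\pi(T(y)-1,\infty)>0\qquad\text{for almost all }y\in Y_T. \tag{11}$$

Indeed, suppose that the support has a least point $z_0$ and $\mu(T\le z_0)>0$. Then the stationary chain falls below $z_0$ with positive probability, since $\alpha>0$, which is impossible. The second assertion follows in the same way from $\alpha<1$.

Every invariant law also satisfies

$$(\pi\times\mu)\{0<T(y)-z<1\}>0. \tag{12}$$

Otherwise, for almost all $y\in Y_T$, the stationary chain avoids $(T(y)-1,T(y))$. Its steps are shorter than 1, so it cannot cross this interval. Thus $\pi$ conditioned on $[T(y),\infty)$, a set of positive mass by (11), is invariant. Applying (11) to this law gives $T(y')>T(y)$ for almost all $y'\in Y_T$. By symmetry this cannot hold for almost all pairs $(y,y')$.

The map $z\mapsto z+\sigma(t-z)$ is 1-Lipschitz and is constant on $[t-1,t]$. Hence the gap $|Z_n-Z_n'|$ never increases, and a positive gap decreases strictly when $0<T(y_n)-Z_n<1$.

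Let $Z_0'$ have an invariant law. The laws of $(Z_n,Z_n')$ are tight, and a limit $\Lambda$ of their Cesàro means is invariant for the pair. Under $\Lambda$ the gap has the law of $\lim|Z_n-Z_n'|$. Being stationary and nonincreasing, it is constant in time. If $\Lambda$ charged $\{z\ne z'\}$, its normalized restriction to this set would be invariant, and a marginal would violate (12). This proves (i), and (ii) follows from (11).

For (iii), the same $N$ and $\gamma$ serve for all large $j$, so the invariant laws are tight. The transition operators applied to a bounded Lipschitz function converge uniformly on compact sets. Every limit law is therefore invariant and equals $\pi_T$. ∎

**Lemma 2.** *Suppose that $T$ is regular. Let $Z$ have law $\pi_T$, and let $\xi$ be independent of $Z$ and uniform on $[0,1)$. Then*

(i) *The law of $Z+\xi$ is invariant for (9).*

(ii) *If $X$ has any invariant law of (9), then $|P(X<t)-P(Z+\xi<t)|\le1/k$ for all $t$. In particular the invariant law is unique when $k=\infty$.*

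**Proof.** Let $\lceil z\rceil_\theta$ be the least point of $\theta+\mathbb Z$ that is at least $z$, and put $x=\lceil z\rceil_\theta$. The number $z+\sigma(t-z)$ lies in $[z,x]$ if $t\le x$, and in $(x,x+1]$ if $t>x$. Thus

$$\lceil z+\sigma(t-z)\rceil_\theta=x+\mathbf 1\{t>x\}.$$

Consequently, if $Z_n$ solves (10), then (9) is solved by

$$X_n=\lceil Z_n\rceil_{\theta_n},\qquad\theta_n=\theta_0-\sum_{j<n}\alpha(y_j)\pmod 1. \tag{13}$$

Take $Z_0$ with law $\pi_T$, and $\theta_0$ uniform and independent of everything else. Then $\theta_n$ is uniform and independent of $Z_n$, which gives (i).

Now let $X_0$ have an invariant law, and take $Z_0=\theta_0=X_0$. One step multiplies $Ee^{2\pi ijX_0}$ by $\int e^{-2\pi ij\alpha}d\mu$. For $j\ne0$ this factor equals 1 only if $k$ is finite and divides $j$. So the law of $\theta_0$ modulo 1 is invariant under rotation by $1/k$, and is uniform if $k=\infty$. It assigns to each arc its length, up to an error of at most $1/k$.

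Let $Z_0'$ have law $\pi_T$ and be independent of $X_0$. By the rotation invariance, $\theta_n$ has the law of $\theta_0$ and is independent of $Z_n'$. For every $\eta>0$ we get

$$\big|P(\lceil Z_n'\pm\eta\rceil_{\theta_n}<t)-E\sigma(t-Z)\big|\le\eta+1/k.$$

By Lemma 1(i), $X_n$ lies between these two rounded values with probability tending to one. Let $n\to\infty$ and then $\eta\to0$. ∎

Recursion (9) with constant $\alpha$ is the constant-stepsize estimator of a quantile. Its invariant laws are studied in [10] for rational $\alpha$. It is conjectured there that they converge to an invariant law as the level tends to an irrational number.

**Corollary.** *Suppose that $T$ is real-valued and that rational constants $\alpha_j$ tend to an irrational $\alpha\in(0,1)$. Then the distribution functions of any invariant laws of (9) for $\alpha_j$ converge uniformly to that of $Z+\xi$, the unique invariant law for $\alpha$.*

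**Proof.** The denominators of $\alpha_j$ tend to infinity. Apply Lemmas 2 and 1(iii), and note that the limit law is continuous. ∎

For regular $T$ define the *acceptance function*

$$A(T)(y)=P(Z+\xi<T(y))=\int\sigma(T(y)-z)\,d\pi_T(z). \tag{14}$$

For singular $T$, let $A(T)$ be the only element of $G$ that equals 1 on $\{T=\infty\}$ and 0 on $\{T=-\infty\}$. It is an indicator function. Stationarity gives $A(T)\in G$ in the regular case too, and $A(T+c)=A(T)$ for constants $c$.

**Lemma 3.** (i) *Suppose that $T$ and $T'$ are regular, coincide outside $Y_T=Y_{T'}$ and are bounded on that set. Then*

$$\int_{Y_T}(T-T')\big(A(T)-A(T')\big)\,d\mu\ge\tfrac12\|A(T)-A(T')\|^2.$$

(ii) *Suppose that $T$ is bounded. Then $\langle T,h-A(T)\rangle\le1$ for all $h\in G$.*

**Proof.** Run (10) for $T$ and $T'$ from zero with the same $y_n$. Put $D_n=Z_n-Z_n'$ and $d_n=D_{n+1}-D_n$. Then $d_n=0$ when $y_n\notin Y_T$, and there we read $T-T'$ as zero. Since $(\sigma(x)-\sigma(x'))(x-x')\ge(\sigma(x)-\sigma(x'))^2$,

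$$d_n\,(T-T')(y_n)\ge d_nD_n+d_n^2=\tfrac12(D_{n+1}^2-D_n^2)+\tfrac12d_n^2.$$

By Lemma 1(i), $E(d_n\mid y_n=y)\to A(T)(y)-A(T')(y)$. Taking expectations, averaging over $n$ and using Jensen's inequality gives (i).

In (ii) the interval $[\inf T-1,\sup T]$ is invariant, so a variable $Z$ with law $\pi_T$ is bounded. Let $y$ have law $\mu$ and be independent of $Z$, and put $a=\sigma(T(y)-Z)$. Since $\sigma$ is the projection on $[0,1]$, we have $(T-Z-a)(h-a)\le0$. Independence and the equality $E(Z+a-\alpha)^2=EZ^2$ give

$$EZ(h-a)=EZ(\alpha-a)=\tfrac12E(a-\alpha)^2\le\tfrac12.$$

Finally $a(h-a)\le1/4$, so $ET(h-a)\le1$. ∎

## 3. THE CENTER OF THE SOLUTION SET

Assume that the problem is feasible, so that $G^*$ is nonempty by weak compactness. Let $Y^+$ and $Y^-$ be the largest sets, up to null sets, on which all solutions equal 1 and 0, respectively. Let $Y^0$ be the rest of $Y$.

**Definition.** A solution $h^*$ is a *center* of $G^*$ if $h^*=A(T)$ for some $T$ which equals $\pm\infty$ on $Y^\pm$, is bounded on $Y^0$, and satisfies

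$$\int_{Y^0}T\,(h-h^*)\,d\mu\ge0\qquad\text{for all }h\in G^*. \tag{15}$$

This definition involves only $\mu$, $\alpha$ and the set $G^*$.

To connect it with the method we need limits of the functions $r(u)/\rho$. Let $\mathcal V$ be the linear span of $1,q^0,\dots,q^m$. Call $T\in\mathcal V$ *centered* if $\mu(T>0)\le\bar\alpha\le\mu(T\ge0)$. The function $r(u)-c(u)$ is centered for

$$c(u)=\inf\{c:\mu(r(u)>c)\le\bar\alpha\},$$

and $c(u)$ is Lipschitz in $u$. Let $K$ be the closure of the centered functions, among extended-valued functions, in the metric $\int|\arctan T-\arctan T'|\,d\mu$. The lexicographic construction below is familiar from closures of exponential families [13].

**Lemma 4.** (i) *Every sequence $T_j$ in $\mathcal V$ has a subsequence converging pointwise to a function $T$ which is bounded on $Y_T$ and has the following property. Let $f$ be bounded, with $f\le0$ on $\{T=\infty\}$ and $f\ge0$ on $\{T=-\infty\}$. Then $\langle T_j,f\rangle$ tends to $\int_{Y_T}Tf\,d\mu$ if $f=0$ almost everywhere outside $Y_T$, and to $-\infty$ otherwise.*

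(ii) *$K$ is compact and $A:K\to L^2(\mu)$ is continuous.*

**Proof.** Write $T_j=\lambda_j\cdot Q$ with $Q=(1,q^0,q)$. If $\lambda_j$ is unbounded, pass to a subsequence with $|\lambda_j|\to\infty$ and a limiting direction $e_1$, and repeat with the components orthogonal to $e_1$. We obtain orthonormal vectors $e_1,\dots,e_p$ such that

$$\lambda_j=\sum_{l=1}^pt_{jl}e_l+\lambda_j',\qquad t_{jl}\to\infty,\qquad t_{j,l+1}/t_{jl}\to0,\qquad\lambda_j'\to\lambda'.$$

The limit $T$ equals $\lambda'\cdot Q$ where all $e_l\cdot Q$ vanish. Elsewhere it is infinite, with the sign of the first nonzero $e_l\cdot Q$. If $f$ vanishes outside $Y_T$, the assertion is clear. Otherwise take the least $l$ for which $f\,e_l\cdot Q$ is not almost everywhere zero. This function is nonpositive almost everywhere, and its term dominates $\langle T_j,f\rangle$. This proves (i), and with it the compactness of $K$.

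For continuity it suffices, by density, to consider centered $T_j\to T$ almost everywhere. By Fatou's lemma $T$ is regular or singular. In the regular case apply Lemma 1(iii). In the singular case, choose $h\in G$ equal to 1 on $\{T_j>0\}$ and to 0 on $\{T_j<0\}$. Lemma 3(ii) gives

$$\int\big[T_j^+(1-A(T_j))+T_j^-A(T_j)\big]\,d\mu\le1.$$

So $A(T_j)$ tends in measure to 1 on $\{T=\infty\}$ and to 0 on $\{T=-\infty\}$. The condition $A(T_j)\in G$ then forces $A(T_j)\to A(T)$. ∎

For $w\in U$ define the residual $R(w,v)=|\Pi(w+v)-w|$. The vector inside the norm has coordinates $v_i$ for $i\le m_1$ and $\max\{v_i,-w_i\}$ for $i>m_1$. Thus $R\le|v|$, $R$ is 1-Lipschitz in $w$, and $R(\lambda w,v)\le\lambda R(w,v)$ for $\lambda\ge1$.

**Lemma 5.** *Suppose that $u_j\in U$, $0<\rho_j\to0$, and that $g_j=A(r(u_j)/\rho_j)$ satisfies $R(u_j/\rho_j,v(g_j))\to0$. Then $G^*$ has exactly one center $h^*$, and $g_j\to h^*$ in $L^2(\mu)$.*

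**Proof.** If $\mu(Y^0)=0$, there is only one solution. Otherwise every $T$ admitted by the definition is regular, since a singular one would determine a single indicator function in $G$. Given two centers, add their inequalities (15) and apply Lemma 3(i). This shows that they coincide.

From any subsequence of $T_j=(r(u_j)-c(u_j))/\rho_j$ extract a further one as in Lemma 4(i), with limit $T$. Then $g_j\to g=A(T)$. The residual condition shows that $g$ is feasible, and that $u_{j,i}/\rho_j\to0$ whenever $v_i(g)<0$. For every $h\in G^*$ it follows that

$$\langle T_j,h-g\rangle=\frac{\langle q^0,h-g\rangle}{\rho_j}-\frac{u_j}{\rho_j}\cdot(v(h)-v(g))\ge\frac{\langle q^0,h-g\rangle}{\rho_j}-o(1),$$

where $\langle q^0,h-g\rangle\ge0$.

Apply Lemma 4(i) with $f=h-g$. The left side cannot tend to $-\infty$. Hence $h=g$ outside $Y_T$, and the left side has the finite limit $\int_{Y_T}T(h-g)\,d\mu\ge0$. Finiteness forces $\langle q^0,h-g\rangle=0$, so $g\in G^*$.

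If $T$ is regular, then $0<g<1$ on $Y_T$ by Lemma 1(ii). Thus $Y_T=Y^0$ and $g$ is a center. If $T$ is singular, $G^*$ consists of the indicator $g$ alone, which is then a center. ∎

## 4. CONVERGENCE OF THE METHOD

**Theorem 1.** *Suppose that*

1. *Problem (1)–(3) is feasible and $\varphi$ attains its minimum on $U$*
2. *The stepsizes satisfy (8)*
3. *$k=\infty$.*

*Then*

(i) *$G^*$ has exactly one center $h^*$, and $0<h^*<1$ almost everywhere on $Y^0$.*

(ii) *From every starting point, $n^{-1}\sum_{s\le n}h^s\to h^*$ in $L^2(\mu)$ almost surely. The averaged trial measures therefore converge in total variation.*

(iii) *For each bounded Borel $f$, $n^{-1}\sum_{s\le n}a_sf(y^s)\to\langle f,h^*\rangle$ almost surely.*

**Proof.** We show that $h^s$ may be replaced on average by $g^s=A(r(u^s)/\rho_s)$, and that the residual of $g^s$ is small for most $s$.

*Step 1: the multipliers converge.* This step does not use condition 3. Put

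$$\Phi(c,u)=u\cdot\bar b+c\bar\alpha+\int(r(u)-c)^+d\mu.$$

This function is convex, and $\min_c\Phi(c,u)=\Phi(c(u),u)=\varphi(u)$. The conditional mean of the directions in (6)–(7) is minus a subgradient of $\Phi$. For a minimizer $u^*$ let $V_s=|u^s-u^*|^2+\varepsilon_s(c^s-c(u^*))^2$. Since $\varepsilon_s$ is nonincreasing,

$$E(V_{s+1}\mid y^1,\dots,y^{s-1})\le V_s-2\delta_s(\varphi(u^s)-\varphi(u^*))+C\rho_s^2.$$

By the Robbins–Siegmund supermartingale theorem [14], almost surely $V_s$ converges and $\sum\delta_s(\varphi(u^s)-\varphi(u^*))<\infty$. So $u^s$ is bounded. Then $c^s$ is bounded too, because it moves down when above $\sup r(u^s)$ and up when below $\inf r(u^s)$.

Hence $|u^s-u^*|$ converges for a countable dense set of minimizers, and therefore for all of them. As $\sum\delta_s=\infty$, some limit point of $u^s$ is a minimizer, and $u^s$ converges to it.

Put $T_s=(r(u^s)-c(u^s))/\rho_s$ and $X_s=(c^s-c(u^s))/\rho_s$, so that $h^s=\mathbf 1\{T_s>X_s\}$ and $g^s=A(T_s)$. By (8), $s\rho_s$ is nondecreasing, and $0\le\rho_{s+1}^{-1}-\rho_s^{-1}\le(s\rho_s)^{-1}\le\varepsilon_s/\delta_1$. It follows that

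$$\sup_Y|T_{s+1}-T_s|=O(\varepsilon_s),\qquad X_{s+1}=X_s+a_s-\alpha(y^s)+O(\varepsilon_s). \tag{16}$$

*Step 2: negligible sequences.* Call a bounded real sequence $\kappa_s$ *slow* if $\kappa_{s+1}-\kappa_s\to0$. Call a bounded sequence $d_s$ *negligible* if $n^{-1}\sum_{s\le n}\kappa_sd_s\to0$ for every slow $\kappa$. Null sequences are negligible. So are the differences of a bounded sequence, by summation by parts.

Uniformly bounded martingale differences are negligible almost surely. To see this, cut them into blocks of length $N$. The modulus of a block sum has conditional mean at most $C\sqrt N$, and $\kappa$ is asymptotically constant on blocks. The martingale strong law bounds the upper limit in question by $C\sup|\kappa|/\sqrt N$, outside a null set which does not depend on $\kappa$. We use only countably many martingales, and from now on fix a path outside their null sets.

Let $P_T$ be the transition operator of (9). By (16), for bounded Lipschitz $\phi$,

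$$(P_{T_s}\phi-\phi)(X_s)\text{ is negligible.} \tag{17}$$

We use this for a countable dense family of compactly supported $\phi$, and for $\phi(x)=e^{2\pi ijx}$. In the latter case $P_T\phi=\phi\int e^{-2\pi ij\alpha}d\mu$. Condition 3 therefore shows that $e^{2\pi ijX_s}$ is negligible for each integer $j\ne0$.

Next let $\psi(x)=(N^2+x^2)^{1/2}$, with $N$ a positive integer. Then

$$\psi(X_{s+1})-\psi(X_s)\le\psi'(X_s)(a_s-\alpha(y^s))+\frac1{2N}+o(1).$$

Since $T_s$ is centered, $X_s(\int h^sd\mu-\bar\alpha)\le0$. Summing and using $\psi\ge0$ gives

$$\limsup_n\frac1n\sum_{s\le n}|\psi'(X_s)|\,\Big|\int h^sd\mu-\bar\alpha\Big|\le\frac1{2N}. \tag{18}$$

*Step 3: $h^s-g^s$ is negligible in $L^2(\mu)$.* By Lemma 4(i), the closure of $\{\sigma(T):T\in\mathcal V\}$ in $L^2(\mu)$ is compact, and it contains every $h^s$. Thus the points $(T_s,X_s,X_s\bmod1,h^s)$ lie in a compact space, the second coordinate ranging over $[-\infty,\infty]$.

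Take a slow $\kappa\ge0$ and give the first $n$ points the weights $\kappa_s/n$. Let $\nu$ be a weak limit point of these measures, with coordinates $(T,X,\theta,h)$. Since $A$ is continuous, it suffices to prove that $\int(h-A(T))\,d\nu=0$.

On the support of $\nu$ we have $h=1$ on $\{T>X\}$ and $h=0$ on $\{T<X\}$. Also $\theta=X\bmod1$ when $X$ is finite.

Letting $N\to\infty$ in (18) shows that $\int h\,d\mu=\bar\alpha$ for $\nu$-almost every point with $X=\pm\infty$. If $X=\infty$, then $h\le\mathbf 1\{T=\infty\}$, so $T$ is singular and $h=A(T)$. The case $X=-\infty$ is symmetric.

For continuous $F$ on $K$, the sequence $\kappa_sF(T_s)$ is slow by (16). Hence $\int F(T)e^{2\pi ij\theta}d\nu=0$ for $j\ne0$, which means that $\theta$ is uniform given $T$. The conditional law of $X$ given $T$ therefore has no finite atoms. So $\mu(T=X)=0$ at almost every point with finite $X$. At such points $h=\mathbf 1\{T>X\}$, and $P_T\phi(X)$ is jointly continuous in $(T,X)$.

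For compactly supported $\phi$ we may now pass to the limit in (17):

$$\int F(T)\,(P_T\phi-\phi)(X)\,d\nu=0.$$

Thus the law of $X$, given $T$ and given that $X$ is finite, is invariant for (9). The mean of $h$ under this law is the function $y\mapsto P(X<T(y))$. For regular $T$ it is $A(T)$ by Lemma 2. For singular $T$ it belongs to $G$, because bounded increments of a stationary sequence have mean zero, and so again it is $A(T)$.

*Step 4: $g^s$ is nearly constant on the time scale of the multipliers.* Write (7) as

$$u^{s+1}=u^s+\delta_s(v_s+e_s+p_s),\qquad v_s=v(g^s),\qquad e_s=a_sq(y^s)-b(y^s)-v_s.$$

The sequence $e_s$ is negligible by Steps 2 and 3. The projection term $p_s$ is bounded and nonnegative, and $p_{s,i}>0$ only if $i>m_1$ and $u_i^{s+1}=0$.

Let $t_s=\sum_{j<s}\varepsilon_j$. Regard each sequence as a step function which takes its $s$th value on $[t_s,t_{s+1})$. Its Cesàro means are then given by

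$$M_nf=\frac1n\int_0^{t_{n+1}}\frac{f(t)}{\varepsilon(t)}\,dt.$$

The weight, extended by zero, has total variation $2/(n\varepsilon_n)\to0$. Hence for bounded $f$, bounded Lipschitz $D$ and fixed $x\ge0$,

$$M_n[f(\cdot+x)-f]\to0,\qquad M_nD'\to0,\qquad M_n[D\,e(\cdot+x)]\to0. \tag{19}$$

The third relation follows from the first, because $D((t_s-x)^+)$ is slow.

Fix $\tau>0$. A hat will denote the value of a function at $t+\tau$, and $o(1)$ refers to $t\to\infty$. As $s\varepsilon_s\to\infty$, the indices corresponding to $t$ and $t+\tau$ have ratio tending to 1. Therefore $\hat\rho/\rho\to1$, and the bounded Lipschitz function $\Delta(t)=\int_t^{t+\tau}(v+e+p)$ satisfies

$$\Delta=(\hat u-u)/\rho+o(1).$$

If $p_i>0$ then $u_i/\rho=o(1)$, and if $\hat p_i>0$ then $\hat u_i/\rho=o(1)$. It follows that $\Delta\cdot(\hat p-p)\le o(1)$.

Uniform continuity of $A$ on $K$ gives $\|\hat g-A(r(\hat u)/\rho)\|\to0$. By Lemma 3(i),

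$$\Delta\cdot(\hat v-v)\le-\tfrac12\|\hat g-g\|^2+o(1).$$

Together these yield

$$\frac d{dt}|\Delta|^2\le-\|\hat g-g\|^2+2\Delta\cdot(\hat e-e)+o(1).$$

Applying (19), we conclude that

$$M_n\|g(\cdot+\tau)-g\|^2\to0\qquad\text{for every }\tau>0. \tag{20}$$

*Step 5: the residual vanishes on average.* Put

$$\omega(t)=\sup_{0\le x\le\tau}\Big|\int_{t+x}^{t+\tau}(v+e)-(\tau-x)\hat v\Big|.$$

We claim that $M_n\omega\to0$. The expression is uniformly Lipschitz in $x$, so we may fix $x$. The part involving $v$ is handled by (19), (20) and dominated convergence. For $I(t)=\int_{t+x}^{t+\tau}e$, write $|I(t)|^2=\int_x^\tau I(t)\cdot e(t+z)\,dz$ and use (19).

A coordinate reflected at zero equals the larger of two numbers: its unreflected value, and the largest terminal partial sum of its unprojected increments, the empty sum included. With $w=u/\rho$ and $w'=\Pi(w+\tau\hat v)$, this gives

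$$\hat u/\rho=w'+O(\omega)+o(1). \tag{21}$$

In each coordinate either $w_i'=w_i+\tau\hat v_i$, or $i>m_1$, $w_i'=0$ and $\hat v_i<0$. Checking the two cases gives

$$\tau R(w',\hat v)^2\le\hat v\cdot(w'-w). \tag{22}$$

Now use $\hat g$ as a trial function in $\varphi(u)$, and bound $\varphi(\hat u)$ from above by Lemma 3(ii). We obtain

$$\hat v\cdot(\hat u-u)\le\varphi(u)-\varphi(\hat u)+\hat\rho. \tag{23}$$

Let $R_s=R(u^s/\rho_s,v_s)$. By (21)–(23) and the properties of $R$,

$$\tau\hat R^2\le\frac{\varphi(u)-\varphi(\hat u)}{\rho}+1+O(\omega)+o(1).$$

Let $\chi_n(t)=1/(n\delta(t))$ on $[0,t_{n+1})$, and $\chi_n=0$ elsewhere. The mean $M_n$ of the first term on the right is

$$\int_0^\infty\big(\varphi(u(t))-\min_U\varphi\big)\big(\chi_n(t)-\chi_n(t-\tau)\big)\,dt.$$

The second factor has $L^1$ norm at most $2\tau/\delta_1$ and tends to zero uniformly on bounded intervals. The first factor tends to zero as $t\to\infty$, by Step 1. So the integral tends to zero, and $\limsup M_nR^2\le1/\tau$.

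Since $\tau$ is arbitrary, $R_s\to0$ along a set of indices of density one. By Lemma 5 the center exists, is unique, and is the limit of $g^s$ along this set. Lemma 1(ii) completes (i). Step 3 with $\kappa_s=1$ gives (ii), and the martingale strong law gives (iii). ∎

**Example 1.** Let $H^-=0$ and $\alpha\equiv1/L$. Let $T=\alpha t$, where $t$ has distribution function $F$ and $\sup t-\inf t\le L-1$. On the invariant half-line $[\inf T-\alpha,\infty)$, recursion (10) reads

$$Z_{n+1}=\max\{Z_n,T(y_n)\}-\alpha.$$

This is the recursion of records with a linear trend [15]. Its invariant law is that of $\max_{n\ge1}(T(y_n)-n\alpha)$. The measure corresponding to $A(T)$ therefore has density

$$\frac{dH}{d\mu}(y)=\int_{-\infty}^{t(y)}\prod_{n=1}^\infty F(z+n)\,dz.$$

If also $\sup t-\inf t\le2$, the product reduces to $F(z+1)$ for $z\ge\inf t$, and

$$\frac{dH}{d\mu}(y)=\text{const}+t(y)+\int\big(t(y')-t(y)-1\big)^+d\mu(y'). \tag{24}$$

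**Example 2.** Let $\mu$ be uniform on $[0,1]$, with $H^-=0$, $q^0=0$ and $L>3$ irrational. We seek a density bounded by $L$ with a prescribed mean. Take $t=\lambda y$ with $0<\lambda\le2$. Then (24) gives

$$\text{const}+\lambda y+\frac{\big((\lambda-1-\lambda y)^+\big)^2}{2\lambda}.$$

When the prescribed mean is the mean of this density, (15) holds with equality, so the method selects it. For means in $(1/2,7/12]$ we have $\lambda\le1$, and the selected density is the linear one, which has least $L^2$ norm. For means in $(7/12,\,2/3-1/64]$ the density of least norm is still linear, but the selected one is not.

One might hope that some other functional takes the place of the $L^2$ norm. We exclude this by a cycle argument of the kind used in consumer theory [16]. A result in the same spirit for neural networks is given in [17].

**Theorem 2.** *Suppose that $\mu$ is uniform on four points, $H^-=0$, and $\alpha<1/3$ is an irrational constant. Then there is no function $J:G\to\mathbb R$ such that, in every problem satisfying condition 1 of Theorem 1, the center is the unique minimizer of $J$ on $G^*$.*

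**Proof.** Consider vectors $t$ with $\sum t_i=0$ near $(-0.6,-0.1,0.1,0.6)$, and put $h=A(\alpha t)$. By (24),

$$h_i/\alpha=\text{const}(t)+t_i+\tfrac14(t_4-t_1-1)\mathbf 1\{i=1\}.$$

Therefore

$$\alpha^{-1}\sum t_i\,dh_i=dN+\tfrac14t_1\,dt_4,\qquad N=\tfrac12\sum t_i^2-\tfrac18t_1^2.$$

Since $t_2\ne t_3$, the functions $t_1,t_4,N$ are local coordinates. Let $N_0$ be the value of $N$ at the base point. For small $\eta>0$ take the closed curve

$$t_1=-0.6+\eta\cos x,\qquad t_4=0.6+\eta\sin x,\qquad N=N_0+0.15\,\eta\sin x-\tfrac1{16}\eta^2\sin2x.$$

Along it $dN+\frac14t_1\,dt_4=\frac18\eta^2dx$. A fine subdivision thus gives a cyclic sequence $(t^j,h^j)$ with $\langle t^j,h^{j+1}-h^j\rangle>0$ for every $j$.

Consider the problem with $q^0=0$ and the single inequality constraint given by $q^1=\langle t^j,h^j\rangle/\alpha-t^j$. Its dual is solved by $u=0$, and

$$G^*=\{h\in G:\langle t^j,h-h^j\rangle\ge0\}.$$

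Since $0<h^j<1$, we have $Y^0=Y$, and $h^j$ is the center. As $h^{j+1}$ is another solution, we would need $J(h^j)<J(h^{j+1})$ all around the cycle, which is impossible. ∎

## 5. THE LATTICE CASE

For finite $k$, the phase $\theta_n$ in (13) is no longer equidistributed. The decrease of the stepsize can then turn it slowly around the circle, and the selected measure moves with it.

**Theorem 3.** *Suppose that $\mu$ is uniform on five points, $H^-=0$, $H^+=2\mu$, $\alpha\equiv1/2$ and $b\equiv0$. Take*

$$q^0=(0,0,0,1,1),\qquad q=(-1,0,1,-\tfrac1{20},0),\qquad m=m_1=1,$$

*with $\rho_s=s^{-2/3}$ and $\delta_s=s^{-1}$. Then conditions 1 and 2 of Theorem 1 hold, but from every starting point the sequence $n^{-1}\sum_{s\le n}h^s$ almost surely has no limit.*

**Proof.** The vectors $(\frac12,0,0,1,1)$ and $(0,0,\frac12,1,1)$ maximize $\langle q^0,h\rangle$ on $G$ and give opposite signs to $\langle q,h\rangle$. So the problem is feasible and $0$ is the only minimizer of $\varphi$. By Step 1 above, $u^s\to0$ and $c^s$ is bounded.

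Put $x_s=2c^s/\rho_s$, $W_s=-2u^s/\rho_s$ and $\zeta_s=2a_s-1$. Then $h_1^s,h_2^s,h_3^s$ are the indicators of $x_s<-W_s$, $x_s<0$ and $x_s<W_s$. Let $S_s$ be their sum. We have

$$x_{s+1}=x_s+\zeta_s+O(\varepsilon_s),\qquad W_{s+1}=W_s-2\varepsilon_sa_sq(y^s)+o(\varepsilon_s).$$

By Azuma's inequality and the Borel–Cantelli lemma, sums of bounded martingale differences over $[j,s)$ are almost surely $O(\sqrt{(s-j)\log s})$, uniformly in $j<s$.

When $x_s\ge|W_s|$, the conditional mean of $\zeta_s$ is at most $-1/5$. Summing from the last time at which $x<|W|$ (or from the start) gives $x_s\le|W_s|+O(\log s)$. Hence $\limsup c^s\le0$, and $h_4^s=h_5^s=1$ for large $s$. The conditional mean of $\zeta_s$ is then $(2S_s-1)/5$, which is at least $1/5$ when $x_s<|W_s|$. The same argument now gives

$$x_s=|W_s|+O(\log s),\qquad c^s\to0. \tag{25}$$

When $x_s<-|W_s|$ every point is accepted. For large $s$, runs of such times therefore have length at most two, and $x_s\ge-|W_s|-1-o(1)$.

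Cut time into blocks, the block beginning at $s$ having length $\ell=\lceil s^{1/4}\rceil$. A bar will denote the average over a block. Since $\ell\varepsilon_s\to0$, relation (25) gives $\bar\zeta=o(1)$, that is, $\bar S=\frac12+o(1)$.

Define the phase $\Theta_s=x_s-\sum_{j<s}\zeta_j$, which is congruent to $x_s$ modulo 1. Let $d_s$ be its distance to the integers. Then

$$\Theta_{s+1}-\Theta_s=(1-\rho_{s+1}/\rho_s)\,x_{s+1}=o(\varepsilon_s). \tag{26}$$

We claim that

$$-o(1)\le W_s\le d_s+o(1). \tag{27}$$

The conditional mean of $a_sq(y^s)$ is $(B_s-\frac1{20})/5$, where $B_s=h_3^s-h_1^s$. If $W\le0$ throughout a block, then $B\le0$, and $W$ increases over the block by at least $(\frac1{50}-o(1))\ell\varepsilon_s$.

Suppose instead that $W\ge d+\eta$ throughout a late block, for a fixed $\eta>0$. Then $x$ cannot jump over $[-W,W)$, since such a jump would imply $d\ge W-o(1)$. So every run with $h_1=1$, except possibly the first, is preceded by a time with $B=1$. Thus

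$$\bar h_1\le2\bar B+o(1),\qquad\bar S\le3\bar h_1+2\bar B\le8\bar B+o(1).$$

It follows that $\bar B\ge\frac1{16}-o(1)$. By (26), $W-d$ decreases over the block by at least $(\frac1{200}-o(1))\ell\varepsilon_s$. Since $\sum\varepsilon_s=\infty$, and $W$ and $d$ vary by $o(1)$ within a block, (27) follows.

In particular $x_s=O(\log s)$. Average the identity $x_{s+1}^2-x_s^2=2x_s\zeta_s+1+o(1)$ over a block. Azuma's inequality, with $x_s$ truncated at $\log^2s$, lets us replace $\zeta_s$ by $(2S_s-1)/5$. The result is

$$\bar x=\tfrac52+2\,\overline{xS}+o(1).$$

Whenever $S_s>0$ we have $-\frac32-o(1)\le x_s\le\frac12+o(1)$. Therefore $1-o(1)\le\bar x\le3+o(1)$. By (26), $\Theta$ increases over a block by an amount between $(\frac23-o(1))\ell/s$ and $(2+o(1))\ell/s$, and varies by $o(1)$ within it.

Thus $\Theta_s\to\infty$, while on $[n,1.1n]$ it stays between $\Theta_n-o(1)$ and $\Theta_n+0.2$ for large $n$. There are consequently infinitely many such intervals on which $\Theta_s\bmod1$ remains in $[0.1,0.4]$. On these, (27) gives $h_1^s=h_2^s$. There are also infinitely many on which it remains in $[0.6,0.9]$, and on these $h_2^s=h_3^s$.

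If the averages had a limit $h$, the averages over $[n,1.1n]$ would have the same limit, and so $h_1=h_2=h_3$. But the series $\sum a_sq(y^s)/s$ converges, because $u^s$ does. Kronecker's lemma and the martingale strong law then give $\langle q,h\rangle=0$, that is, $h_3-h_1=1/20$. This is a contradiction. ∎

The lattice case can always be avoided. Append a fair coin to each observation and use $\alpha=\bar\alpha\pm\eta$, with $\eta$ small and irrational. Then $k=\infty$, and Theorem 1 applies on the enlarged space. Its limit is a function of $y$ alone and solves the original problem.

Identity (13) requires all acceptances to shift the threshold by the same amount relative to a rejection. We therefore leave open the case of uniform sampling in a band of variable width.
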